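# Trading Jacobians for Function Values in Monotone Variational Inequalities with Linear Constraints: Nearly Tight Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Newton-type method can reuse a Jacobian at the price of more function evaluations. We determine this trade-off, up to a polylogarithmic factor, for variational inequalities whose mapping is monotone and has an $L$-Lipschitz Jacobian on the feasible set. The dimension is unrestricted, and only evaluations are counted. Let $D$ bound the initial distance to a solution and put $Q=LD^2/\epsilon$. For every $J\ge1$, we reach residual $\epsilon$ with $J$ Jacobians and $O(J+Q/J^{3/2})$ function values. Conversely, on suitable polytopes no method, deterministic or randomized, improves this trade-off by more than a polylogarithmic factor. If a Jacobian costs $m$ function values, $1\le m\le Q$, the optimal cost is therefore $m^{3/5}Q^{2/5}$ up to a power of $\log(2m)$. Both bounds extend to Hölder continuous Jacobians. The hard mappings are required to be monotone only on the polytope.

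**Key words:** Frozen Jacobian, Inexact proximal method, Lower bounds, Monotone mappings, Oracle complexity, Variational inequality problems

## 1. Introduction

Let $S\subset R^n$ be nonempty, closed and convex. The problem VI$(f,S)$ asks for a point $x^*\in S$ with

$$f(x^*)^\top(x-x^*)\ge0,\qquad\forall x\in S.$$

In traffic and price equilibrium models, $S$ is given by linear constraints. For this case Han and Lo [7] introduce a multiplier $y$ for the constraints, whose matrix is $A$, and compute a trial point from

$$f(x^k)-A^\top y^k+(G_k+\mu_kI)(\tilde x^k-x^k)=r^k,\qquad \|r^k\|\le\sigma\|x^k-\tilde x^k\|.\tag{1}$$

The matrix $G_k$ may be the current Jacobian, or it may be held fixed. They end their paper by observing that the second choice makes iterations cheaper but more numerous. We ask what the best possible trade-off between these choices is, over all methods.

A quantitative answer needs some smoothness. We use the following class.

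**ASSUMPTION A.** *The mapping $f$ is continuously differentiable near $S$ and monotone on $S$. For some $\nu\in(0,1]$,*

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu,\qquad\forall x,y\in S.$$

*Some solution lies within distance $D$ of a given point $x^0\in S$.*

No bound on $\|\nabla f\|$ is assumed. With $N_S$ the normal cone, put

$$\operatorname{res}(x)=\operatorname{dist}(0,f(x)+N_S(x)),\qquad \operatorname{gap}(x)=\sup_{y\in S}f(y)^\top(x-y),\qquad Q=\frac{LD^{1+\nu}}{\epsilon}.$$

If $S$ has diameter at most $D$, then $\operatorname{gap}(x)\le D\operatorname{res}(x)$. Our upper bound is for the residual, and our lower bounds are for the weaker gap criterion.

A method knows $S$ and may request $f$, or both $f$ and $\nabla f$, at points of $S$. All other work, including the solution of affine variational inequalities over $S$, is free. A Jacobian request costs $m\ge1$, so $T$ function values and $J$ Jacobians cost $T+mJ$.

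We describe the earlier results for $\nu=1$, omitting logarithmic factors. The Newton proximal extragradient method of Monteiro and Svaiter [10] reaches gap $\epsilon D$ with $Q^{2/3}$ Jacobians. Recently H. Zhang et al. [16] and X. Zhang et al. [18] obtained the optimal order $Q^{2/5}$ for methods that receive a Jacobian with every function value. This gives the cost $mQ^{2/5}$.

The reuse of Jacobians goes back to Shamanskii [12], and Doikov, Chayti and Jaggi [4] studied its global complexity for minimization. Chen, Liu and Zhang [2] obtained the cost $m+(mQ)^{2/3}$ for unconstrained saddle problems. For monotone variational inequalities, Tyurin et al. [15] obtain the order $m+(mQ)^{1/2}$. For convex minimization, Zhang, Chen, Liu and Zhang [17] proved nearly matching bounds of order $m+m^{1/7}\epsilon^{-2/7}$, and raised the corresponding question for minimax problems and nonlinear equations.

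This paper answers the question for constrained monotone variational inequalities. Under Assumption A we prove the following.

1. For every $J\ge1$, residual $\epsilon$ is reached with $J$ Jacobians and $O(J+QJ^{-3\nu/2})$ function values (Theorem 4.1). There is no logarithmic factor.
2. For all $T\ge J\ge1$ there is a polytope of diameter at most $D$ on which every method with these budgets has worst-case gap at least
$$\frac{c\,LD^{2+\nu}}{T\,J^{3\nu/2}\log^6(2T/J)},\tag{2}$$
where $c>0$ is an absolute constant. For deterministic methods the dimension is polynomial in $T$ (Theorem 6.1). For randomized methods the bound holds with constant probability, in a much larger dimension (Theorem 6.2).

For $\nu=1$ and $1\le m\le Q$, the optimal cost is thus $m^{3/5}Q^{2/5}$ up to logarithms. It is smaller than the best of the earlier bounds by the factor $\min\{m^{2/5},(Q/m)^{1/10}\}$.

The algorithm combines Halpern's anchoring [6], the prediction of the next proximal point as in [18], and a relative error test of the Solodov–Svaiter type [14] as in (1). The main new construction is the lower bound. It conceals a long nonsymmetric linear chain from the Jacobian behind a single smooth switch. Such a switch would normally destroy monotonicity. We restore monotonicity by adding dyadic cycles to the chain and by using the linear constraints to bound the variation of feasible points along it.

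Section 2 contains an estimate for anchored iterations. Section 3 states the algorithm, and Section 4 bounds its complexity. Section 5 constructs the hard problems, Section 6 proves the lower bounds, and Section 7 discusses their scope.

## 2. Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $P_S$ is the projection onto $S$. We use two standard facts [5]. First, $\|P_S[y]-x\|\le\|y-x\|$ for $x\in S$. Second, a variational inequality with a continuous mapping that is strongly monotone on $S$ has exactly one solution.

**LEMMA 2.1.** *Let Assumption A hold, $a\in S$ and $G=\nabla f(a)$. For $x,y\in S$ we have $(x-y)^\top G(x-y)\ge0$. If $x$ and $y$ are also within distance $R$ of $a$, then*

$$\|f(x)-f(y)-G(x-y)\|\le LR^\nu\|x-y\|.$$

*Proof.* For the first claim, apply monotonicity to $a+t(x-a)$ and $a+t(y-a)$, divide by $t^2$, and let $t\downarrow0$. For the second, integrate $\nabla f-G$ along $[y,x]$. □

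The next lemma will be used at two levels. Its potential function is the usual one for anchored methods; compare [8, 9].

**LEMMA 2.2.** *Let $\mathcal A$ be a monotone set-valued operator with a zero $x^\circ$, let $a\in R^n$, and let $r\ge\|a-x^\circ\|$. Let $0=t_0<t_1<\cdots$ and $h_k=t_{k+1}-t_k$. Starting from $x^0=a$ and $g^0=0$, put*

$$c^k=\frac{t_kx^k+h_ka}{t_{k+1}},\qquad y^k=c^k-\frac{h_kt_k}{t_{k+1}}g^k.\tag{3}$$

*Suppose that, for $0\le k<N$,*

$$g^{k+1}\in\mathcal A(x^{k+1}),\qquad \|x^{k+1}-c^k+h_kg^{k+1}\|\le\tfrac12\|x^{k+1}-y^k\|.\tag{4}$$

*Then, for $k\le N$, we have $t_k\|g^k\|\le2r$, and $x^k,c^k,y^k$ lie within distance $4r$ of $a$. Moreover,*

$$\sum_{k<N}\Big(\frac{t_{k+1}}{h_k}\Big)^2\|x^{k+1}-y^k\|^2\le\frac43r^2.\tag{5}$$

*Proof.* Put $u^k=x^k-a$, $p^k=t_kg^k$ and $q^k=(t_{k+1}/h_k)(c^k-x^{k+1})$. Then

$$t_{k+1}u^{k+1}=t_ku^k-h_kq^k,\qquad q^k-p^k=\frac{t_{k+1}}{h_k}(y^k-x^{k+1}),\tag{6}$$

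and (4) says that $\|p^{k+1}-q^k\|\le\frac12\|p^k-q^k\|$. By monotonicity and (6),

$$0\le\frac{t_kt_{k+1}}{h_k}(g^{k+1}-g^k)^\top(u^{k+1}-u^k)=(p^k)^\top(u^k+q^k)-(p^{k+1})^\top(u^{k+1}+q^k).$$

For $k=0$ this holds because $t_0=0$. Hence $V_k=(p^k)^\top u^k+\frac12\|p^k\|^2$ satisfies

$$V_{k+1}-V_k\le\tfrac12\|p^{k+1}-q^k\|^2-\tfrac12\|p^k-q^k\|^2\le-\tfrac38\|p^k-q^k\|^2.$$

We have $V_0=0$. Since $(p^k)^\top(x^k-x^\circ)\ge0$, we also have

$$V_k\ge\tfrac12\|p^k\|^2-r\|p^k\|\ge-\tfrac12r^2.$$

This gives $\|p^k\|\le2r$ and (5). In particular, $\|q^k\|\le4r$ for $k<N$.

By (6), $-u^k$ is a convex combination of $q^0,\dots,q^{k-1}$ when $k\ge1$. Finally, $c^k-a$ and $y^k-a$ are convex combinations of $u^k$ with $0$ and with $-p^k$, respectively. □

## 3. The Algorithm

The outer iteration is (3)–(4) for the operator $f+N_S$. Each of its proximal subproblems is solved by the same scheme with a frozen Jacobian.

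**ALGORITHM 3.1.** A two-level anchored method.

**Step 0.** Choose $x^0\in S$, $\tau>0$ and an integer $J\ge1$. Put $t_k=\tau k^2$ and $h_k=t_{k+1}-t_k$. Set $g^0=0$ and $k=0$.

**Step 1.** Compute $c^k,y^k$ from (3) with anchor $x^0$. Set $a^k=P_S[y^k]$, $G_k=\nabla f(a^k)$ and $N=1$.

**Step 2.** Set $s=6/N$, $\xi^0=a^k$ and $d^0=0$. For $j=0,\dots,N-1$, put

$$\hat c^j=\frac{j\xi^j+a^k}{j+1},\qquad \hat y^j=P_S\Big[\hat c^j-\frac{sj}{j+1}d^j\Big],$$

and find $\xi^{j+1}\in S$ and $v^{j+1}\in N_S(\xi^{j+1})$ such that

$$\xi^{j+1}-\hat c^j+s\Big\{h_k\big[f(\hat y^j)+G_k(\xi^{j+1}-\hat y^j)+v^{j+1}\big]+\xi^{j+1}-c^k\Big\}=0.\tag{7}$$

Set $d^{j+1}=h_k[f(\xi^{j+1})+v^{j+1}]+\xi^{j+1}-c^k$ and test whether

$$sh_k\|f(\xi^{j+1})-f(\hat y^j)-G_k(\xi^{j+1}-\hat y^j)\|\le\tfrac12\|\xi^{j+1}-\hat y^j\|.\tag{8}$$

As soon as a test fails, double $N$ and restart Step 2 with the same $G_k$.

**Step 3.** Set $x^{k+1}=\xi^N$, $g^{k+1}=f(\xi^N)+v^N$ and $k:=k+1$. Stop if $k=J$; otherwise return to Step 1.

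By Lemma 2.1, (7) is a strongly monotone affine variational inequality, so it is uniquely solvable. It is a system of linear equations when $S$ is affine, and a mixed linear complementarity problem when $S$ is a polyhedron. The algorithm uses neither $L$ nor $\nu$.

**LEMMA 3.1.** *Under Assumption A, Step 2 terminates, and its output satisfies (4) for $\mathcal A=f+N_S$. Including restarts, it uses at most*

$$4+1296\,Lh_k\|x^{k+1}-y^k\|^\nu\tag{9}$$

*function values.*

*Proof.* Write $h,G,a$ for $h_k,G_k,a^k$. The operator

$$\mathcal B(x)=h[f(x)+N_S(x)]+x-c^k$$

is strongly monotone with modulus one. Let $x^\circ$ be its zero and put $r=\|a-x^\circ\|$.

We have $d^{j+1}\in\mathcal B(\xi^{j+1})$. By (7), the left side of (8) equals $\|\xi^{j+1}-\hat c^j+sd^{j+1}\|$. Removing the projection from $\hat y^j$ cannot decrease the right side. Thus, as long as the tests succeed, Lemma 2.2 applies to $\mathcal B$ with anchor $a$ and times $js$.

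We claim that all tests succeed if $shL(9r)^\nu\le\frac12$. Suppose those before step $j$ have succeeded. Then $\hat c^j$ and $\hat y^j$ are within $4r$ of $a$. Put $E(x)=f(x)-Gx$. The operator

$$x\mapsto x+s\{h[Gx+N_S(x)]+x-c^k\}$$

is strongly monotone with modulus one. Its value at $\xi^{j+1}$ contains $\hat c^j-shE(\hat y^j)$, and its value at $x^\circ$ contains $x^\circ-shE(x^\circ)$. Lemma 2.1 therefore gives

$$\|\xi^{j+1}-x^\circ\|\le5r+shL(4r)^\nu\cdot5r\le7.5r.$$

So $\|\xi^{j+1}-a\|\le9r$, and (8) follows from Lemma 2.1. This proves the claim.

Every $N\ge108hLr^\nu$ is therefore successful, and the final $N$ is at most $\max\{1,216hLr^\nu\}$. Fewer than $2N$ inner steps are made in all, each with two function values.

For the successful run, Lemma 2.2 gives $\|d^N\|\le r/3$. Strong monotonicity gives $\|\xi^N-x^\circ\|\le r/3$, and hence

$$\|x^{k+1}-y^k\|\ge\|\xi^N-a\|\ge2r/3.$$

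This implies (4), because $d^N=x^{k+1}-c^k+hg^{k+1}$. It also turns the count $4+864hLr^\nu$ into (9). □

## 4. Global Complexity

**THEOREM 4.1.** *Let Assumption A hold, let $J\ge1$, and take $\tau=2D/(\epsilon J^2)$. Algorithm 3.1 returns $x^J\in S$ with $\operatorname{res}(x^J)\le\epsilon$. It uses $J$ Jacobians and at most*

$$4J+12000\,QJ^{-3\nu/2}$$

*function values.*

*Proof.* By Lemmas 3.1 and 2.2, $\operatorname{res}(x^J)\le\|g^J\|\le2D/t_J=\epsilon$.

Put $\Delta_k=(t_{k+1}/h_k)\|x^{k+1}-y^k\|$. Since $h_k\le2\tau(k+1)$ and $h_k/t_{k+1}\le2/(k+1)$,

$$h_k\|x^{k+1}-y^k\|^\nu\le4\tau J^{1-\nu}\Delta_k^\nu.$$

By (5) and Hölder's inequality,

$$\sum_{k<J}\Delta_k^\nu\le\frac2{\sqrt3}J^{1-\nu/2}D^\nu.$$

Summing (9) gives at most $4J+6000\,\tau LD^\nu J^{2-3\nu/2}$ function values. Substitute the value of $\tau$. □

## 5. A Family of Hard Problems

Fix integers $T\ge J\ge1$. Choose $M=2^\ell$ with $2T/J\le M<4T/J$, and put

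$$\Lambda=\ell+2,\qquad H=2J+1,\qquad K=HM,\qquad\Gamma=260\Lambda^3,\qquad\theta=\frac1{100\,\Gamma H}.$$

Then

$$T+JM<K\le12T,\qquad 3\le\Lambda\le4\log_2(2T/J).\tag{10}$$

We build a chain of $K$ coordinates, divided into $H$ blocks of length $M$. A function value will uncover at most one new coordinate, and a Jacobian at most one block. Chains of this general kind are the standard tool for oracle lower bounds [1, 11].

### 5.1. One block

Let $\mathcal D$ be the family of dyadic intervals $[r2^s,(r+1)2^s]\subset[0,M]$, where $r,s$ are integers and $0\le s\le\ell$. For $\zeta,\eta\in R^{M+1}$, indexed from zero, define

$$\beta(\zeta,\eta)=\Lambda\sum_{j=1}^M(\zeta_j-\zeta_{j-1})\eta_j+\sum_{[p,q]\in\mathcal D}(\zeta_p-\zeta_q)\eta_p.$$

Write $\operatorname{var}(\zeta)=\sum_j|\zeta_j-\zeta_{j-1}|$ and $\operatorname{osc}(\eta)=\max_j|\eta_j-\eta_0|$.

**LEMMA 5.1.** *The coefficient of $\eta_j$ in $\beta(\zeta,\eta)$ involves only the entries $\zeta_l$ with $l\ge j-1$. Moreover,*

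$$\beta(\eta,\eta)\ge\frac{\eta_M^2-\eta_0^2}2+\frac{\operatorname{osc}(\eta)^2}{2\Lambda},\tag{11}$$

$$|\beta(\zeta,\eta)|\le2\Lambda\operatorname{var}(\zeta)\|\eta\|_\infty,\qquad|\beta(\zeta,\eta)|\le4\Lambda\|\zeta\|\|\eta\|.\tag{12}$$

*Proof.* The first assertion is immediate from the definition. There are $\Lambda-1$ dyadic lengths, and the intervals of each length tile $[0,M]$. Estimating each length separately gives (12).

The identity $(s-t)s=\frac12(s^2-t^2)+\frac12(s-t)^2$ and telescoping give

$$\beta(\eta,\eta)=\frac{\eta_M^2-\eta_0^2}2+\frac\Lambda2\sum_j(\eta_j-\eta_{j-1})^2+\frac12\sum_{[p,q]\in\mathcal D}(\eta_p-\eta_q)^2.$$

Each interval $[0,j]$ is tiled by at most $\Lambda$ dyadic intervals. The Cauchy–Schwarz inequality now yields (11). □

### 5.2. Switching the blocks on

For points $z\in R^K$ we adopt the convention $z_0=1$, and for directions $\eta\in R^K$ the convention $\eta_0=0$. For $0\le i<H$, put $z^{[i]}=(z_{iM},\dots,z_{(i+1)M})$. We call $z_{iM}$ the *gate* of block $i$.

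Let $\rho(t)$ equal $0$ for $t\le0$, $2t^2$ on $[0,\frac12]$, $1-2(1-t)^2$ on $[\frac12,1]$, and $1$ for $t\ge1$. Put

$$\chi(s)=\rho\Big(\frac s\theta-2\Big),\qquad\psi(s)=4\Gamma\theta\,\rho\Big(\frac{s-\theta}{4\theta}\Big).$$

Both functions vanish for $s\le\theta$, and $\chi$ rises from $0$ to $1$ on $[2\theta,3\theta]$. Direct calculation gives

$$0\le\theta\chi'\le\min\{2,\sqrt{8\chi}\},\qquad 0\le\psi'\le2\Gamma,\qquad \psi'\ge\Gamma\ \text{ on }[2\theta,4\theta].$$

Away from finitely many points, $|\chi''|\le4/\theta^2$ and $|\psi''|\le\Gamma/\theta$.

Write $\chi_i=\chi(z_{iM})$, and similarly for $\psi$ and the derivatives. Define $\Phi:R^K\to R^K$ by

$$\Phi(z)^\top\eta=\sum_{i=0}^{H-1}\chi_i\,\beta(z^{[i]},\eta^{[i]})+\sum_{i=1}^{H-1}\psi_i\,\eta_{iM}.\tag{13}$$

We study $\Phi$ on the convex set

$$Z=\{z:\ \|z-o\|_1\le\theta/3\ \text{ for some } o \text{ with } 1\ge o_1\ge\cdots\ge o_K\ge0\}.$$

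For $z\in Z$ we have $\operatorname{var}(z^{[i]})\le z_{iM}+\theta$ and $z_{(i+1)M}\le z_{iM}+\theta$. By (12),

$$z_{iM}\le3\theta\quad\Longrightarrow\quad|\beta(z^{[i]},\eta^{[i]})|\le8\Lambda\theta\|\eta^{[i]}\|_\infty\ \text{ and }\ z_{(i+1)M}\le4\theta.\tag{14}$$

Finally, put $w_j=\sqrt M$ if $M$ divides $j$, and $w_j=1$ otherwise. Let $\|\eta\|_w^2=\sum_jw_j^2\eta_j^2$. These weights will make the gates vary slowly in the Euclidean metric.

**LEMMA 5.2.** *The following hold for $z,z'\in Z$.*

1. *For every $\eta$, $\ \eta^\top\nabla\Phi(z)\eta\ge\sum_{i:\,\chi_i'\ne0}\eta_{iM}^2$. In particular, $\Phi$ is monotone on $Z$.*
2. *If $\|\eta\|_w,\|\tilde\eta\|_w\le1$, then*
$$|\tilde\eta^\top\nabla\Phi(z)\eta|\le3\Gamma,\qquad|\tilde\eta^\top(\nabla\Phi(z)-\nabla\Phi(z'))\eta|\le\frac{2\Gamma}{\theta\sqrt M}\|z-z'\|_w.$$
3. *If $z_K\le\theta$ and $\|z'-\mathbf 1\|_1\le\theta/3$, then $\bar z=(z+z')/2$ satisfies $\Phi(\bar z)^\top(z-\bar z)\ge1/16$.*

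*Proof.* Differentiating (13) gives

$$\tilde\eta^\top\nabla\Phi(z)\eta=\sum_i\Big\{\chi_i\beta(\eta^{[i]},\tilde\eta^{[i]})+\chi_i'\eta_{iM}\beta(z^{[i]},\tilde\eta^{[i]})+\psi_i'\eta_{iM}\tilde\eta_{iM}\Big\}.\tag{15}$$

*Part 1.* Take $\tilde\eta=\eta$ and write $O_i=\operatorname{osc}(\eta^{[i]})$. If $\chi_i'\neq0$, then $2\theta<z_{iM}<3\theta$. By (14), the middle term of (15) has absolute value at most

$$8\Lambda\theta\chi_i'\,(\eta_{iM}^2+|\eta_{iM}|O_i)\le(16\Lambda+256\Lambda^3)\eta_{iM}^2+\frac{\chi_iO_i^2}{2\Lambda}.$$

The last summand is absorbed by (11). The boundary terms from (11) add up to at least

$$\frac12\sum_{i=1}^{H-1}(\chi_{i-1}-\chi_i)\eta_{iM}^2.$$

A coefficient here is negative only if $\chi_{i-1}<1$ and $\chi_i>0$. By (14), this forces $2\theta<z_{iM}\le4\theta$.

Thus all remaining negative terms occur at gates where $\psi_i'\ge\Gamma$. Part 1 follows from $\Gamma\ge256\Lambda^3+16\Lambda+\frac32$.

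*Part 2.* We use (12), (14) and the inequalities

$$\sum_i\|\eta^{[i]}\|^2\le2\|\eta\|_w^2,\qquad|\eta_{iM}|\le\|\eta\|_w/\sqrt M.$$

The three sums in (15) are bounded by $8\Lambda$, $23\Lambda$ and $2\Gamma$. This proves the first estimate.

Along a segment of $Z$ with velocity $\pi$, $\|\pi\|_w=1$, expression (15) is continuous and piecewise polynomial. Its derivative is the sum over $i$ of

$$\chi_i'\pi_{iM}\beta(\eta^{[i]},\tilde\eta^{[i]})+\chi_i'\eta_{iM}\beta(\pi^{[i]},\tilde\eta^{[i]})+\chi_i''\pi_{iM}\eta_{iM}\beta(z^{[i]},\tilde\eta^{[i]})+\psi_i''\pi_{iM}\eta_{iM}\tilde\eta_{iM}.$$

Every term contains a gate entry of $\pi$ or $\eta$, which is at most $M^{-1/2}$ in absolute value. The derivative is therefore bounded by

$$\frac{16\Lambda+16\Lambda+46\Lambda+\Gamma}{\theta\sqrt M}\le\frac{2\Gamma}{\theta\sqrt M}.$$

*Part 3.* Put $\eta=z'-z$ and $\pi=z'-\mathbf 1$, so that $\bar z=\mathbf 1+\pi-\eta/2$. We have $\|\eta\|_\infty\le2$, $\eta_K\ge1-2\theta$ and $\sum_i\operatorname{var}(\pi^{[i]})\le2\theta/3$.

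All entries of $\bar z$ exceed $3\theta$, so every $\chi_i$ equals one at $\bar z$. Since $\beta(\mathbf 1,\cdot)=0$ and $0\le\psi\le4\Gamma\theta$, inequalities (11) and (12) give

$$-\Phi(\bar z)^\top\eta\ge\tfrac14\eta_K^2-3\Lambda\theta-8\Gamma H\theta\ge\tfrac18.$$

The claim follows because $z-\bar z=-\eta/2$. □

### 5.3. The linear constraints

The feasible set must keep the chain in $Z$ without disclosing its directions. We obtain such a set from a tree.

Take the complete $b$-ary tree of depth $K$, and put $\delta=\theta/(3K^3)$ and $\alpha=D/(4\sqrt K)$. Attach a unit vector $v_\omega\in R^n$ to each non-root node $\omega$, so that

$$|v_\omega^\top v_{\omega'}|\le\delta/2\qquad(\omega\ne\omega').\tag{16}$$

Write $|\omega|$ for the depth of $\omega$ and $\omega_j$ for its ancestor at depth $j$. Define

$$p_\omega=\alpha\sum_{j=1}^{|\omega|}w_jv_{\omega_j},\qquad S=\operatorname{conv}\big(\{0\}\cup\{p_\omega\}\big),\qquad x^0=0.$$

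Since $\sum_jw_j^2\le2K$, we have $\|p_\omega\|^2\le\alpha^2(2K+1)\le D^2/4$. So $S$ is a polytope of diameter at most $D$.

An instance is specified by a leaf $\omega^*$ and unit vectors $e_1,\dots,e_K$ with

$$\|e_j-v_{\omega^*_j}\|\le\delta/2.\tag{17}$$

For these data put

$$(Wx)_j=\frac{e_j^\top x}{\alpha w_j},\qquad f(x)=\gamma W^\top\Phi(Wx),\qquad\gamma=\frac{L\alpha^2(\theta\alpha\sqrt M)^\nu}{24\,\Gamma}.\tag{18}$$

We have $\alpha\sqrt M=D/(4\sqrt H)$. Hence, by (10), $\gamma/32$ is at least the quantity (2) for a suitable absolute constant $c$.

**LEMMA 5.3.** *Under (16) and (17), $WS\subset Z$. The mapping (18) satisfies Assumption A with constant $L/2$. Every $x\in S$ with $(Wx)_K\le\theta$ has $\operatorname{gap}(x)\ge\gamma/16$.*

*Proof.* The number $e_j^\top v_\omega$ is within $\delta$ of one if $\omega=\omega_j^*$, and within $\delta$ of zero otherwise. Thus $(Wp_\omega)_j$ is within $K\sqrt M\delta$ of the indicator that the path to $\omega$ passes through $\omega_j^*$. These indicators are nonincreasing in $j$, and the errors sum to at most $\theta/3$. By convexity, $WS\subset Z$. Also $\|Wp_{\omega^*}-\mathbf 1\|_1\le\theta/3$.

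Monotonicity follows from Lemma 5.2(1). A solution exists because $S$ is compact.

The Gram matrix of the $e_j$ has norm at most $1+2K\delta\le2$, so $\|Wu\|_w\le\sqrt2\|u\|/\alpha$. For $x,y\in S$, Lemma 5.2(2) gives

$$\|\nabla f(x)-\nabla f(y)\|\le\frac{12\gamma\Gamma}{\alpha^2}\min\Big\{1,\frac{\|x-y\|}{\theta\alpha\sqrt M}\Big\}\le\frac L2\|x-y\|^\nu.$$

For the gap, take $y=(x+p_{\omega^*})/2$ and apply Lemma 5.2(3). □

## 6. Lower Bounds

**THEOREM 6.1.** *Let $T\ge J\ge1$, $L,D>0$ and $\nu\in(0,1]$. There is a polytope $S$ of diameter at most $D$, in dimension polynomial in $T$, with the following property. For every deterministic method that uses at most $T$ function values and $J$ Jacobians and returns a point of $S$, some $f$ satisfying Assumption A makes the gap of that point at least (2).*

*Proof.* Take $b=\lceil32K/\delta^2\rceil$, and choose the $v_\omega$ with pairwise inner products at most $1/b$ in absolute value. By Hoeffding's inequality and a union bound, normalized random sign vectors have this property with positive probability in dimension $O(b^2K\log b)$. This dimension is polynomial in $T$, and (16) holds.

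We choose the path and the $e_j$ while the method runs. When $e_j$ is needed, let $U$ be the span of $e_1,\dots,e_{j-1}$ and all points submitted so far. Then $\dim U\le2K$.

The vectors of the $b$ children of $\omega^*_{j-1}$ have a Gram matrix of norm at most two. Their squared projections onto $U$ therefore sum to at most $4K$. Select as $\omega_j^*$ a child whose vector $v$ has $\|P_Uv\|^2\le4K/b$, and let $e_j$ be the normalization of $v-P_Uv$. Then $\|e_j-v\|\le\sqrt2\|P_Uv\|\le\delta/2$, which is (17).

Suppose $x$ is submitted when $e_1,\dots,e_k$ have been chosen. All later $e_j$ will be orthogonal to $x$, so $z=Wx$ is already determined, and $z_j=0$ for $j>k$.

- By Lemma 5.1, $\Phi_j(z)=0$ for $j>k+1$. Choosing $e_{k+1}$ therefore determines $f(x)$.
- Blocks with $iM>k$ contribute nothing to (15). Choosing $e_{k+1},\dots,e_{k+M}$ therefore determines $\nabla f(x)$ as well.

When the method stops, at most $T+JM<K$ vectors have been chosen. Treat its output $\hat x$ as one more submitted point, and choose the remaining vectors by the same rule. The resulting $f$ agrees with all the answers, and $(W\hat x)_K=0$. Apply Lemma 5.3. □

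This argument uses exact orthogonality, which cannot be arranged against random queries. To handle them, we mask the small overlaps with Gaussian matrices. The truncated likelihood ratio argument below follows the method of Simchowitz, El Alaoui and Recht [13].

**THEOREM 6.2.** *For the same parameters there is a polytope $S$ of diameter at most $D$, in a sufficiently large dimension, with the following property. For every randomized method with these budgets, some $f$ satisfying Assumption A makes the gap of its output at least (2) with probability at least $4/5$.*

*Proof.* *The random instance.* The vectors $v_\omega$ will be fixed at the end. Choose the leaf $\omega^*$ uniformly and put $e_j=v_{\omega_j^*}$. Independently, let $X_0,\dots,X_{H-1}$ be $n\times n$ matrices with independent $\mathcal N(0,1/n)$ entries. Add to (18) the term $\gamma\kappa\,\Xi(x)$, where

$$\Xi(x)=\sum_{i=0}^{H-1}\chi_i\,(4I+X_i)x,$$

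and the $\chi_i$ are evaluated at $z=Wx$.

Suppose that all $\|X_i\|\le3$, which has probability at least $0.9$ for large $n$. For $x\in S$ and $\eta=Wu$,

$$u^\top\nabla\Xi(x)u\ge\sum_i\big(\chi_i\|u\|^2-7D\chi_i'|\eta_{iM}|\|u\|\big)\ge-\frac{98D^2}{\theta^2}\sum_{i:\,\chi_i'\ne0}\eta_{iM}^2.$$

By Lemma 5.2(1), monotonicity is preserved if $\kappa\le\theta^2/(98D^2)$. On $S$, both $\|\Xi\|$ and the Hölder constant of $\nabla\Xi$ are bounded independently of $n$ and $b$. We may thus fix $\kappa>0$, independently of $n$ and $b$, so that Assumption A holds and

$$x\in S,\ (Wx)_K\le\theta\quad\Longrightarrow\quad\operatorname{gap}(x)\ge\gamma/32.\tag{19}$$

*An auxiliary game.* Define $A_i$ by $\tilde u^\top A_iu=\beta((Wu)^{[i]},(W\tilde u)^{[i]})$, with the convention for directions. The game has rounds $j=0,\dots,K-1$.

In round $j$, put $i=\lfloor j/M\rfloor$. A player chooses a unit vector $u_j$ orthogonal to $u_{iM},\dots,u_{j-1}$. It then receives the node $\omega^*_{j+1}$ and the vector $(A_i+\kappa X_i)u_j$. After the last round of block $i$, it also receives the restriction of $X_i$ to the orthogonal complement of its $M$ directions. From that moment it knows $A_i$ and $X_i$.

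Fix the random seed of the method. The player can simulate the method, treating all unrevealed gates as being at most $\theta$.

- For a function value at $x$, it plays one round, choosing $u_j$ so that $x\in\operatorname{span}\{u_{iM},\dots,u_j\}$. This gives it $(A_i+\kappa X_i)x$. All other terms of the current block and of the earlier blocks are then known.
- For a Jacobian, it does the same and then plays the remaining rounds of the current block.

The output is treated as a final request for a function value. By (10), $K$ rounds suffice. Any unused rounds are played arbitrarily.

For numbers $0<\lambda_0<\cdots<\lambda_{K-1}$, let $\mathcal E_j$ be the event that

$$|e_l^\top u_j|\le\lambda_j/\sqrt n\qquad\text{for all }l>j.$$

Assume that $D\sqrt M\lambda_{K-1}/\sqrt n\le\alpha\theta$. On $\bigcap_j\mathcal E_j$, every unrevealed coordinate of every submitted point is then at most $\theta$. The simulation is therefore exact, and the output satisfies the premise of (19).

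*Probability of these events.* Suppose the vectors also have the following property.

(P) For every internal node, unit vector $u$ and index $j$, at most a fraction $3e^{-\lambda_j^2/2}$ of the children satisfy $|v_\omega^\top u|>\lambda_j/\sqrt n$.

Consider a second game, with law $\mathbb P_0$, in which $A_iu_j$ is computed after replacing $(Wu_j)_l$ by zero for all $l>j$. The player uses the same strategy, extended arbitrarily where it is undefined. By Lemma 5.1, the modified vector is determined by $u_j$ and $e_1,\dots,e_{j+1}$. Under $\mathbb P_0$, the direction $u_j$ is thus independent of the choices of children below depth $j$. Property (P) gives

$$\mathbb P_0(\mathcal E_j^c)\le3Ke^{-\lambda_j^2/2}.$$

Conditionally on the path and the past, the answer in round $s$ is Gaussian with covariance $\kappa^2I/n$ in both games. On $\mathcal E_s$, the two means differ by at most $C\lambda_s/\sqrt n$, with $C$ independent of $n$ and $b$. The likelihood ratio of that answer then has conditional second moment at most $\exp(C^2\lambda_s^2/\kappa^2)$. The restrictions revealed at the ends of blocks have the same conditional law in both games.

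The event $\mathcal E_s$ is determined by the path and the data available before answer $s$. Iterated conditioning and the Cauchy–Schwarz inequality therefore give

$$\mathbb P(\mathcal E_0\cap\cdots\cap\mathcal E_{j-1}\cap\mathcal E_j^c)^2\le3K\exp\Big(\frac{C^2}{\kappa^2}\sum_{s<j}\lambda_s^2-\frac{\lambda_j^2}2\Big).$$

Choose the $\lambda_j$ successively so that the right side is at most $(10K)^{-2}$. They do not depend on $n$ or $b$, and $\mathbb P(\bigcap_j\mathcal E_j)\ge0.9$.

With probability at least $0.8$, all $\|X_i\|\le3$ and the output has gap at least $\gamma/32$. Averaging over the seed and applying Fubini's theorem yields the required fixed instance.

*Choice of the vectors.* Take $b=n^2$ and draw the $v_\omega$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. By Hoeffding's inequality, (16) fails with probability $O(b^{2K}e^{-n\delta^2/8})$. The same inequality gives, for a fixed unit vector $u$,

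$$\mathbb P(|v_\omega^\top u|>\lambda_j/\sqrt n)\le2e^{-\lambda_j^2/2}.$$

Half-spaces in $R^n$ have VC dimension $n+1$. By the Vapnik–Chervonenkis inequality [3, Theorem 12.5], the frequencies of all half-spaces among the children of a node are within $t$ of their probabilities, except with probability $8(b+1)^{n+1}e^{-bt^2/32}$.

Take $t=\frac12e^{-\lambda_{K-1}^2/2}$ and sum over the nodes. All failure probabilities tend to zero as $n\to\infty$. Thus (16), (P) and the other requirements on $n$ can be met simultaneously. □

**COROLLARY 6.3.** *Let $1\le m\le Q$, and let a Jacobian cost $m$ function values. Consider the problems satisfying Assumption A on polytopes of diameter at most $D$, in arbitrary dimension. The least worst-case cost $\mathcal C$ of finding a point with residual at most $\epsilon$ satisfies*

$$\frac{c_1}{\log^6(2m)}\,m^{\frac{3\nu}{2+3\nu}}Q^{\frac2{2+3\nu}}\le\mathcal C\le c_2\,m^{\frac{3\nu}{2+3\nu}}Q^{\frac2{2+3\nu}},$$

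*with absolute constants $c_1,c_2>0$. The same bounds hold for the criterion $\operatorname{gap}\le\epsilon D$, and for randomized methods with success probability at least $1/2$.*

*Proof.* For the upper bound, take $J=\lceil(Q/m)^{2/(2+3\nu)}\rceil$ in Theorem 4.1.

For the lower bound, note first that $\mathcal C\ge1$, since the class contains all constant mappings. A method of cost $\mathcal C$ respects the budgets $T=\lfloor\mathcal C\rfloor$ and $J=\max\{1,\lfloor\mathcal C/m\rfloor\}$, for which $1\le T/J\le2m$. Theorem 6.2 gives

$$Q\le O(\log^6(2m))\;\mathcal C\max\{1,\mathcal C/m\}^{3\nu/2}.$$

Solving for $\mathcal C$, and using $m\le Q$ when $\mathcal C<m$, completes the proof. □

## 7. Concluding remarks

For monotone problems with a Lipschitz Jacobian on polytopes, the best worst-case residual from $T$ function values and $J\le T$ Jacobians is $LD^2/(TJ^{3/2})$, up to a power of $\log(2T/J)$. The choice $J=T$ gives the second-order rate $T^{-5/2}$. With a bounded number of Jacobians, the rate cannot exceed $T^{-1}$ by more than a polylogarithmic factor, however the evaluation points are chosen. Algorithm 3.1 attains the whole range, up to that factor.

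These statements concern evaluations only. We have not counted the arithmetic in (7), and we report no numerical experiments. The hard polytopes have exponentially many vertices, and we give no short description of them by inequalities.

The lower bounds also use two features of the class. First, the mapping need only be monotone on $S$, whereas [7] assumes monotonicity on all of $R^n$. Second, the dyadic cycles are one-sided. The proof therefore does not cover convex-concave saddle mappings, or methods that obtain products with $\nabla f^\top$ at the price of a function value. Theorem 4.1 applies to unconstrained equations and to saddle problems, but we leave open whether it is optimal for those subclasses.
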